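# Generalization Properties of Compact Learned Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy and cardinality bound the generalization error of a representation that is fixed in advance. For a representation fitted to the training set, such bounds are false in general. We show that they hold for neural networks when compactness is measured on the joint state of all the gates. Consider any network on $\mathbb R^d$ made of ReLU or max gates and stochastic logistic, softmax or Gaussian gates, with no restriction on width, depth or weights. If its state carries at most $B\ge2$ nats about the input, on both training and test data, then $d\,e^{O(B/\epsilon)}$ samples make its generalization gap at most $\epsilon$. This is optimal up to the constant in the exponent. The main step compresses any number of adaptively chosen noisy gates into a number of affine functions that depends only on the information and the accuracy. For deterministic networks the gap is controlled by expected cardinality, and minimizing entropy forces expected cardinality below a power law.

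## 1 Introduction

Ji, Néhale-Ezzine and Korablyov (2021) relate three measures of the compactness of a representation: entropy, cardinality, and the expected number of distinct states in $m$ draws. Their motivation is the belief that a more compact learned representation generalizes better. This paper determines a sense in which that belief is correct.

For fixed representations it is supported by bounds based on partitions (Xu and Mannor, 2012; Kawaguchi et al., 2022). Building on the information bottleneck (Tishby et al., 2000), Shwartz-Ziv et al. (2019) conjectured that the mutual information between the input and a layer plays the same role in trained networks. Hafez-Kolahi et al. (2019) showed that fixed features of entropy $B$ have sample complexity $2^{\Theta(B/\epsilon)}$, and that no such bound holds for arbitrary learned features. Later results for learned encoders therefore pay for something else: the information between the encoder and the training set (Kawaguchi et al., 2023), the description length of its parameters (Yang et al., 2026), or the joint description length of all training and test representations (Sefidgaran et al., 2023). Another route to size-independent bounds is to constrain weight norms (Golowich et al., 2018).

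We show that the input dimension is the only additional cost. Let $Z$ record the outcome of every gate of the network, and let $\mathcal I$ be $I(X;Z\mid Y)$ on the population plus the same quantity on the $n$ training samples. With probability $1-\delta$, all networks simultaneously have generalization gap at most

$$\frac{C\,\mathcal I}{\log(en/d)}+C\Big(\frac dn\Big)^{1/15}+\sqrt{\frac{2\log(1/\delta)}n}$$

(Corollary 3.4). The first term is optimal up to its constant (Theorem 2.4).

Section 2 treats deterministic networks, where it suffices to delete rare states. It combines the known view of such networks as trees (Balestriero et al., 2019; Aytekin, 2022) with the idea of an effective number of leaves (Golea et al., 1997). The main difficulty is the noisy case in Section 3. A noisy network can consult its input arbitrarily often, choosing new weights after every outcome, while revealing almost nothing and never repeating a state. This adaptivity can add real capacity. With bit-flip noise in place of logistic noise, the sample complexity rises to $d^{\Omega(B/\log B)}$ for large $d$ (Theorem 3.5).

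These results say what compactness implies. We do not claim that ordinary training produces a compact joint state.

## 2 Discrete variable case

Let $\mu$ be a distribution on $\mathbb R^d\times\mathcal Y$ with $\mathcal Y$ finite, and let $\hat\mu$ be the empirical distribution of $n\ge d$ independent samples. Put $\bar\mu=(\mu+\hat\mu)/2$ and $\Lambda=\log(en/d)$. Logarithms are natural. The constant $C$ depends only on $|\mathcal Y|$ and may change between appearances. As usual, suprema are assumed measurable.

**Definition 2.1.** A *network* computes a state $Z=(Z_1,\dots,Z_T)$ from $x\in\mathbb R^d$, one gate at a time. Gate $j$ gives each possible outcome $a$ a score $\ell_j(Z_{<j},a;x)$. The score is affine in $x$, and its coefficients are arbitrary measurable functions of $(Z_{<j},a)$. A *hard gate* has finitely many outcomes $1,2,\dots$ and returns the first one of highest score. A network is *deterministic* if all its gates are hard.

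In a ReLU network, each pre-activation is affine in $x$ once the on/off bits of the earlier units are known. So it is a deterministic network whose state is its activation pattern. Skip connections, max-pooling, vector quantization and a final argmax over labels also fit the definition.

A *loss* is any function $f(z,y)\in[0,1]$, so it incorporates an arbitrary learned inference function. For a distribution $\nu$ of $(X,Y)$, define the risk $\mathcal R(\nu)=\mathbb E f(Z,Y)$. The generalization gap is $\Delta=|\mathcal R(\mu)-\mathcal R(\hat\mu)|$. If $p_z$ is the probability of state $z$ under $\nu$, the entropy and expected cardinality are

$$\mathcal H(\nu)=\sum_z p_z\log\frac1{p_z},\qquad \mathcal U(\nu,m)=\sum_z\big(1-(1-p_z)^m\big).$$

We use four standard facts (Matoušek, 2002; Mohri et al., 2018). Here $\xi$ is uniform on $\{\pm1\}^n$.

- **(F1)** $H$ affine functions on $\mathbb R^P$ produce at most $\sum_{i\le P}2^i\binom Hi\le(2e(1+H/P))^P$ sign vectors in $\{-,0,+\}^H$.
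- **(F2)** For $\mathcal N$ unit vectors $v\in\mathbb R^n$, $\mathbb E\max_v|\xi\cdot v|\le\sqrt{2\log(2\mathcal N)}$.
- **(F3)** For any class of bounded functions, $\mathbb E\sup_G|\mu G-\hat\mu G|\le\frac2n\mathbb E\sup_G|\sum_i\xi_iG(x_i,y_i)|$.
- **(F4)** If replacing one sample changes a statistic by at most $b/n$, it exceeds its mean by more than $b\sqrt{\log(1/\delta)/(2n)}$ with probability at most $\delta$.

**Lemma 2.2. A deterministic network can be pruned to any nonempty set $\mathcal S$ of states.** There is a deterministic network whose states are identified with $\mathcal S$, and which returns the original state whenever that state lies in $\mathcal S$. It is a tree with fewer than $2|\mathcal S|$ edges, each carrying one affine score.

View the network as the tree of prefixes of its states, with scores on the edges. Delete each edge that leads to no state of $\mathcal S$, and let every node choose among its remaining edges in their inherited order. A winning edge that remains still wins. Finally, bypass the nodes with one child. The result is again a network, since short paths and small gates can be padded with repeated scores. □

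**Theorem 2.3. Expected cardinality bounds the gap of every deterministic network.** Let $m=\lceil n/(d\Lambda)\rceil$. With probability at least $1-\delta$, all deterministic networks and losses satisfy

$$\Delta\le C\sqrt{\frac{\mathcal U(\bar\mu,m)}m}+\sqrt{\frac{\log(1/\delta)}n}.$$

First consider pruned trees with $k\le m$ leaves, and note that $m\le2n/(d\Lambda)$. There are at most $16^k$ shapes, each with at most $2k(d+1)$ parameters. The leaves reached by $n$ given inputs are determined by the signs of at most $4k^2n$ score differences, which are linear in the parameters. Every loss is a convex combination of the $2^{k|\mathcal Y|}$ binary losses. By (F1), binary losses produce at most $e^{Ckd\Lambda}$ loss vectors on the sample. Apply (F2)–(F4) with failure probability $\delta2^{-k}$ and sum over $k$. With probability $1-\delta$, every such tree has gap at most $C\sqrt{k/m}+\sqrt{\log(1/\delta)/n}$.

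Now take any deterministic network. Let $\mathcal S$ consist of the $k\le m$ states of $\bar\mu$-probability at least $1/m$, and let $\beta$ be the total probability of the others. Since $1-(1-p)^m\ge\frac12\min(1,mp)$,

$$k+m\beta\le2\,\mathcal U(\bar\mu,m).$$

If $k=0$, then $\mathcal U/m\ge1/2$ and the claim is trivial. Otherwise, pruning to $\mathcal S$ changes the gap by at most $2\beta\le4\,\mathcal U/m\le4\sqrt{\mathcal U/m}$. □

Compactness is needed under both $\mu$ and $\hat\mu$. Let $X$ be uniform on a circle, where a ReLU unit can be active on any open arc. Units on tiny arcs around the training points make $\mathcal H(\mu)$ almost zero. Units on the arcs between consecutive training points make $\mathcal H(\hat\mu)$ zero. In both cases the loss "some unit is active" has gap close to 1. One further unit can report this bit, and its entropy is almost zero under both $\mu$ and $\hat\mu$. So the joint state also cannot be replaced by a single layer.

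**Theorem 2.4. Bounded entropy alone gives no better than a logarithmic rate.** Let $B\ge2$ and $\gamma=\min\{1,B/(8\Lambda)\}$. There is an input distribution with the following properties under the binary 0–1 loss.

1. Suppose all labels are 0. With probability at least $1/2$, some ReLU network has entropy at most $B$ under $\mu$, $\hat\mu$ and $\bar\mu$, zero training error, and test error at least $\gamma/2$.
2. Every learning algorithm has expected test error at least $\gamma/4$ for some labeling computed by a ReLU network with $\mathcal H(\mu)\le B$.

Put $k=\lceil2n/d\rceil$ and $\beta=\min\{1,B/(4\log 2k)\}\ge\gamma$. Give mass $1-\beta$ to the origin, with label 0. Spread mass $\beta$ uniformly over the $kd\ge2n$ points $x=(g,v)$, where $g\in\{1,\dots,k\}$ and $v\in\{0,e_1,\dots,e_{d-1}\}\subset\mathbb R^{d-1}$.

Given any labeling, choose affine functions $\ell_g$ with $\ell_g(v)=1$ if $(g,v)$ has label 1 and $\ell_g(v)=-1$ otherwise. Use the first-layer units $(x_1-g)_+$, $(g-x_1)_+$ and $(v_i+1)_+$, and the second-layer units $(\ell_g(v)-2|x_1-g|)_+$. The label is 1 exactly when a second-layer unit is active. On the support, the state depends only on $x_1$ and the label. Hence any distribution on the support with mass at most $2\beta$ away from the origin gives entropy at most $\log2+2\beta\log 2k\le B$. By Markov's inequality, $\hat\mu$ is such a distribution with probability at least $1/2$.

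The unsampled points other than the origin have mass at least $\beta/2$. For the first claim, use the network that outputs 1 on exactly these points. For the second, choose the labeling uniformly at random. □

### 2.1 Expected cardinality after minimizing entropy

Ji et al. (2021) distinguish having low entropy from having minimized it. For generalization, this distinction separates a logarithmic rate from a polynomial one. Fix $0<\lambda\le1/2$ and consider the objective

$$\mathcal R(\hat\mu)+2\lambda\,\mathcal H(\bar\mu),$$

whose penalty involves only unlabeled inputs. Call a deterministic network *stable* if no pruning, with the same loss, lowers this objective. Every minimizer over deterministic networks is stable, and repeated pruning makes any network stable in finitely many steps.

**Theorem 2.5. Minimizing entropy bounds expected cardinality by a power law.** A stable network satisfies $\mathcal U(\bar\mu,m)\le6m^{1-\lambda}$ for every $m$. Consequently, with probability at least $1-\delta$, all stable networks have

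$$\Delta\le C(d\Lambda/n)^{\lambda/2}+\sqrt{\log(1/\delta)/n}.$$

Work under $\bar\mu$. Let $\imath=\log(1/p_Z)$, let $s_0$ be its least value, and put $G(s)=\mathbb E(\imath-s)_+$. For $s\ge s_0$, prune to the states with $\imath\le s$, and call the new state $Z'$. By Gibbs' inequality, its entropy is at most

$$\mathbb E\log(1/p_{Z'})\le\mathbb E\min(\imath,s)=\mathcal H(\bar\mu)-G(s).$$

Since $\hat\mu\le2\bar\mu$, the training risk rises by at most $2\,\mathbb P(\imath>s)$. Stability therefore gives

$$\lambda G(s)\le\mathbb P(\imath>s)=-G'(s)\qquad\text{for almost every }s\ge s_0.$$

Pruning to one state shows that $\mathcal H(\bar\mu)\le1/(2\lambda)$. This also bounds $s_0$ and $G(0)$, so $G(s)\le e^{1/2-\lambda s}/(2\lambda)$ for all $s\ge0$. For $s\ge1/\lambda$, Markov's inequality gives $\mathbb P(\imath>s)\le\lambda G(s-1/\lambda)\le3e^{-\lambda s}$. For smaller $s$ the last bound is trivial. Thus

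$$\mathcal U(\bar\mu,m)\le\mathbb E\min(m,e^{\imath})\le\int_0^m3t^{-\lambda}\,dt\le6m^{1-\lambda},$$

and Theorem 2.3 gives the bound on $\Delta$. □

## 3 Continuous variable case

**Definition 3.1.** A *noisy gate* draws its outcome from a standard Borel space, with density proportional to $\exp\ell_j(Z_{<j},a;x)$ relative to a $\sigma$-finite measure. The normalizing integral is assumed finite for every $x$. From now on, networks may mix hard and noisy gates in any order.

Examples are a Gaussian bottleneck layer with fixed covariance, a router that samples an expert from a softmax, and a unit that passes its pre-activation $t$ with probability $1/(1+e^{-t})$ and otherwise outputs 0. Arbitrary functions of earlier outcomes are allowed. Smooth nonlinearities applied to noiseless functions of $x$ are not covered.

Let $p(z\mid x)$ be the density of the state. A *prior* is any probability density $q(z)$ relative to the same measure, and it may be learned along with the network. Define

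$$\tau_m(x)=\mathbb P\big[p(Z\mid x)>m\,q(Z)\ \big|\ x\big],\qquad\tau_m(\nu)=\mathbb E_\nu\,\tau_m(X).$$

For a deterministic network with its state distribution as prior, $\tau_m(\nu)$ is the mass of the states rarer than $1/m$, which is at most $2\,\mathcal U(\nu,m)/m$. Unlike a count of states, it remains meaningful when $Z$ is continuous.

The next theorem takes the place of pruning. Its proof uses importance resampling (Rubin, 1988), which Havasi et al. (2019) applied to compression, and hashing with medians as in Charikar et al. (2002). The new ingredient is a linear sketch for the product of the gates' normalizing constants, whose size is independent of the number of gates and of their weights.

**Theorem 3.2. A network of low information is close to an average of small models.** Let $m\ge1$, $0<\epsilon\le1/2$ and $K=\log(2m/\epsilon)$. There is a class $\Phi$ of functions $\mathbb R^d\to[0,2m]$ with the following properties.

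1. Each member is one fixed function of $N\le CmK^4/\epsilon^3$ affine functions of $x$. On any $n$ inputs, $\Phi$ has at most $\exp(CdmK^7\epsilon^{-5}\Lambda)$ distinct restrictions.
2. For every network of noisy gates and every strictly positive prior $q$, there is a random pair $(Z',\phi)$ with $Z'\sim q$ and $\phi\in\Phi$ such that, for every $x$ and every $[0,1]$-valued function $f$ of the state,

$$\mathbb E\phi(x)\le3,\qquad\big|\mathbb E[f(Z')\phi(x)]-\mathbb E[f(Z)\mid x]\big|\le\tau_m(x)+10\epsilon.$$

Let $M=\lceil2mK/\epsilon\rceil$. For $u\in\mathbb R^M$, write $\langle u\rangle$ for the mean of its coordinates. With operations taken coordinatewise, define

$$A(u)=\log\langle e^u\rangle,\qquad\rho(u)=e^{u-A(u)},\qquad h(u)=1-\big\langle\sqrt{\rho(u)}\big\rangle=\tfrac12\big\langle(\sqrt{\rho(u)}-1)^2\big\rangle.$$

For $u_1,\dots,u_T\in\mathbb R^M$, put $V=\sum_jh(u_j)$, and let $\tilde L=\prod_j\rho(u_j)_1$ be the product of the first coordinates. Lemma A.3 provides a function $\Psi:\mathbb R^N\to[0,2m]$, independent of $T$, and a random linear map $\mathsf P$ such that

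$$e^{-\epsilon}\min(\tilde L,2m)\mathbf 1_{V\le K}-2\epsilon\ \le\ \mathbb E\,\Psi(\mathsf P(u_1,\dots,u_T))\ \le\ e^\epsilon\tilde L+2\epsilon.\tag{1}$$

Let $\Phi$ consist of the compositions of $\Psi$ with affine maps $\mathbb R^d\to\mathbb R^N$. By the same lemma, $\Psi$ depends only on the signs of $H\le\exp(CK^3/\epsilon^2)$ affine functions. The first claim follows from (F1), applied to $nH$ affine functions of $N(d+1)$ parameters.

*Construction.* Let $p_j$ and $q_j$ be the conditional densities of gate $j$ under the network and under the prior. For $j=1,\dots,T$, draw $M$ independent candidates $a_{j,1},\dots,a_{j,M}$ from $q_j(\cdot\mid Z'_{<j})$, and set $Z'_j=a_{j,1}$. Then $Z'\sim q$, and no draw depends on $x$. The vectors

$$u_j(x)=\big(\ell_j(Z'_{<j},a_{j,i};x)-\log q_j(a_{j,i}\mid Z'_{<j})\big)_{i\le M}$$

are affine in $x$. Draw $\mathsf P$ independently, and put $\phi(x)=\Psi(\mathsf P(u_1(x),\dots,u_T(x)))$.

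Fix $x$ and $f$, and write $F=\mathbb E[f(Z)\mid x]$. Define

$$r_{j,i}=\frac{p_j(a_{j,i}\mid Z'_{<j},x)}{q_j(a_{j,i}\mid Z'_{<j})},\qquad L_t=\prod_{j\le t}r_{j,1},\qquad\Pi=\prod_{j\le T}\Big(\frac1M\sum_ir_{j,i}\Big).$$

Then $F=\mathbb E[f(Z')L_T]$. The normalizing constant of each gate cancels in $\rho(u_j)$, so $\tilde L=L_T/\Pi$.

*Large values of $V$ contribute little.* Given the earlier draws, the coordinates of $u_j$ are exchangeable. Hence $\rho(u_j)_1$ has conditional mean 1. Also $\sqrt{\rho(u_j)_1}\,e^{h(u_j)}$ has the same conditional mean as $(1-h(u_j))e^{h(u_j)}$, which is at most 1. Therefore $\mathbb E\tilde L=1$ and $\mathbb E[\sqrt{\tilde L}\,e^V]\le1$, which gives

$$\mathbb E\big[\min(\tilde L,2m)\mathbf 1_{V>K}\big]\le\sqrt{2m}\,e^{-K}\le\epsilon.\tag{2}$$

*Resampling errors do not accumulate with depth.* Given $Z'$, the unused candidates are independent and their ratios have mean 1. Thus $\mathbb E[\Pi\mid Z']=D_T$, where

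$$D_t=\prod_{j\le t}\Big(1+\frac{r_{j,1}-1}M\Big).$$

Both $L_t$ and $D_t$ are positive martingales starting at 1. The arithmetic–geometric mean inequality gives $D_t\ge L_t^{1/M}$. Let $\sigma$ be the first time that $L_t<\epsilon$, or $T$ if there is none. Then

$$D_\sigma\ge\epsilon^{1/M}\Big(1-\frac1M\Big)\ge1-\frac{\log(e/\epsilon)}M\ge1-\frac\epsilon m.$$

Since $\mathbb ED_\sigma=1$, we get $\mathbb E(D_\sigma-1)_+=\mathbb E(1-D_\sigma)_+\le\epsilon/m$.

Let $\mathcal E$ be the event that $L_T\le m$ and $\min_tL_t\ge\epsilon$. It depends only on $Z'$, and optional stopping gives $\mathbb E[L_T\mathbf 1_{\mathcal E^c}]\le\tau_m(x)+\epsilon$. On $\mathcal E$ we have $\sigma=T$ and

$$\min(\tilde L,2m)\ge L_T\min(1/\Pi,2)\ge L_T(2-\Pi).$$

Consequently

$$\begin{aligned}\mathbb E[f(Z')\min(\tilde L,2m)]&\ge\mathbb E[f(Z')\mathbf 1_{\mathcal E}L_T(2-D_T)]\\&\ge\mathbb E[f(Z')\mathbf 1_{\mathcal E}L_T]-m\,\mathbb E(D_\sigma-1)_+\\&\ge F-\tau_m(x)-2\epsilon.\end{aligned}\tag{3}$$

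*Conclusion.* Apply (1) conditionally on the candidates. Together with (2) and (3), it yields

$$\mathbb E[f(Z')\phi(x)]\ge F-\tau_m(x)-6\epsilon,\qquad\mathbb E\phi(x)\le1+4\epsilon.$$

Apply the first inequality to $1-f$ and subtract it from the second. This gives $\mathbb E[f(Z')\phi(x)]\le F+\tau_m(x)+10\epsilon$. □

**Theorem 3.3. The information tail bounds the gap of every network.** Fix $m\ge1$. With probability at least $1-\delta$, all networks, losses and priors satisfy

$$\Delta\le\tau_m(\mu)+\tau_m(\hat\mu)+C\Big(\frac{m^2d\Lambda^8}n\Big)^{1/7}+\sqrt{\frac{2\log(1/\delta)}n}.$$

Put $\epsilon=(m^2d\Lambda^8/n)^{1/7}$. We may assume $\epsilon\le1/2$, and then $K\le\Lambda$. Let $\Gamma_m$ be the supremum of $\Delta-\tau_m(\mu)-\tau_m(\hat\mu)$ over networks of noisy gates, losses and positive priors. Theorem 3.2 gives

$$\Gamma_m\le20\epsilon+\sup_G|\mu G-\hat\mu G|,$$

where $G$ ranges over the functions $G(x,y)=\mathbb E[f(Z',y)\phi(x)]$ that it produces.

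Thresholding $f$ at a uniform random level writes $G(x,y)=\mathbb E[w(y)\phi(x)]$ with a random $w\in\{0,1\}^{\mathcal Y}$. On a given sample, the random vector $v=(w(y_i)\phi(x_i))_{i\le n}$ lies in a set of size $\mathcal N\le\exp(Cdm\Lambda^8\epsilon^{-5})$ that does not depend on the network. Since $\phi\le2m$ and $\mathbb E\phi\le3$, we have $\mathbb E\|v\|\le\sqrt{6mn}$. Hence

$$\Big|\sum_i\xi_iG(x_i,y_i)\Big|\le\sqrt{6mn}\,\max_{v\ne0}\frac{|\xi\cdot v|}{\|v\|},$$

with the maximum taken over that set. By (F2) and (F3),

$$\mathbb E\Gamma_m\le20\epsilon+C\sqrt{m^2d\Lambda^8\epsilon^{-5}/n}\le C\epsilon.$$

Replacing one sample changes $\Gamma_m$ by at most $2/n$. So (F4) proves the theorem for noisy gates and positive priors.

For a general network, replace each hard gate by the noisy gate with scores $s\,\ell_j(Z_{<j},a;x)-a\sqrt s$. As $s\to\infty$, the resulting densities $p^{(s)}(\cdot\mid x)$ converge pointwise to $p(\cdot\mid x)$, and therefore in $L^1$ by Scheffé's lemma. In particular the gaps converge. Use the positive prior $q'=(q+p^{(1)}(\cdot\mid0))/2$. Since $2q'>q$, for every $x$ we have

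$$\limsup_{s\to\infty}\int p^{(s)}\mathbf 1_{p^{(s)}>2mq'}\le\int p\,\mathbf 1_{p\ge2mq'}\le\tau_m(x).$$

By the reverse Fatou lemma, $\Delta\le\tau_m(\mu)+\tau_m(\hat\mu)+\Gamma_{2m}$. The case already proved, with $2m$ in place of $m$, finishes the proof. □

Write $\mathcal I(\nu)$ for $I(X;Z\mid Y)$ when $(X,Y)\sim\nu$. It is at most $I(X;Z)$, which involves no labels and equals $\mathcal H(\nu)$ for a deterministic network.

**Corollary 3.4. Mutual information controls generalization at any width and depth.** With probability at least $1-\delta$, all networks and losses satisfy

$$\Delta\le C\,\frac{\mathcal I(\mu)+\mathcal I(\hat\mu)}{\log(en/d)}+C\Big(\frac dn\Big)^{1/15}+\sqrt{\frac{2\log(1/\delta)}n}.$$

For $\nu\in\{\mu,\hat\mu\}$ and each label $y$ of positive $\nu$-probability, let $q_{\nu,y}$ be the density of $Z$ given $Y=y$. Take the average of these densities as the prior, and put $m'=m/(2|\mathcal Y|)$ and $L=p(Z\mid X)/q_{\nu,Y}(Z)$. Then $\tau_m(\nu)\le\mathbb P(L>m')$.

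The quantity $\mathcal I(\nu)$ is the mean of $L\log L-L+1$ when $Z$ is instead drawn from $q_{\nu,Y}$. This function is nonnegative, and it is at least $L(\log m'-1)$ when $L>m'$. So for $m'>e$,

$$\tau_m(\nu)\le\frac{\mathcal I(\nu)}{\log m'-1}.$$

Apply Theorem 3.3 with $m=(n/d)^{1/4}$. If $n/d$ exceeds a suitable constant, then $\log m'-1\ge\Lambda/8$ and the claim follows. Otherwise the claim is trivial. □

Together with Theorem 2.4, this determines the sample size needed for all networks of information at most $B\ge2$ to have gap at most $\epsilon$ with probability $3/4$. For small $\epsilon$ it is $d\,e^{\Theta(B/\epsilon)}$.

We do not know whether the factor $m^2$ in Theorem 3.3 can be lowered to $m$, as it can for deterministic networks. This would affect only the constants in Corollary 3.4.

### 3.1 Dependence on the form of the noise

A logistic gate is a linear threshold whose noise is not recorded in the state. One might expect the same results for other unrecorded noise, since each gate would still have only $d+1$ weights. This is false. A *flip gate* computes a linear threshold of $x$, with weights depending on earlier outcomes, and flips the result with probability $\eta$. Only the final bit enters the state.

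**Theorem 3.5. With flip gates, bounded information allows any fixed power of the dimension.** Let $d=rk$ for positive integers $r,k$, and let $n\le k^r/2$ and $\eta=1/(4r)$. There is a distribution $\mu$ such that, for every sample, some network of flip gates has $\mathcal I(\mu),\mathcal I(\hat\mu)\le r\log(4r)$ and $\Delta\ge1/4$.

Let $x=(e_{a_1},\dots,e_{a_r})$ encode a uniformly random word $a\in\{1,\dots,k\}^r$, and let every label be 0. For words of length $r$, define the constant $Z_a$ to be 1 if $a$ is absent from the sample and 0 otherwise. For $s=r-1,\dots,0$ and each word $w$ of length $s$, let $Z_w$ be the flip gate with test

$$\sum_{i\le s}x_{i,w_i}+\sum_{b\le k}Z_{wb}\,x_{s+1,b}>s+\tfrac12.$$

The test holds exactly when $w$ is a prefix of $a$ and $Z_{wa_{s+1}}=1$. The gate of the empty word therefore equals $Z_a$ after $r$ independent chances to flip. Use it as the prediction. Its error probability on unsampled words exceeds that on sampled words by $(1-2\eta)^r\ge1/2$, so $\Delta\ge1/4$.

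Let $q$ make all gates independent Bernoulli$(\eta)$ variables. At most $r$ tests hold for any input, so $p(z\mid x)\le\eta^{-r}q(z)$ on the support of $\mu$. This bounds both informations by $r\log(4r)$. □

## A Lemmas

We keep the notation $A,\rho,h,V,\tilde L$ from the proof of Theorem 3.2, for fixed vectors $u_1,\dots,u_T\in\mathbb R^M$. All constants here are absolute. Put $h_j=h(u_j)\in[0,1]$. Let $u_j^\pi$ be $u_j$ with its coordinates permuted uniformly at random, independently over $j$, and define

$$S=\sum_ju_j^\pi,\qquad W=\exp\Big(A(S)-\sum_jA(u_j)\Big)=\Big\langle\prod_j\rho(u_j^\pi)\Big\rangle.$$

Independence gives $\mathbb EW=1$. Since $\sqrt W\,h(S)=\sqrt W-\langle\prod_j\sqrt{\rho(u_j^\pi)}\rangle$, it also gives

$$\mathbb E\big[\sqrt W\,h(S)\big]=\mathbb E\sqrt W-\prod_j(1-h_j)\le V.\tag{4}$$

**Lemma A.1. The function $A$ is nearly additive on randomly permuted vectors:**

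$$1-\mathbb E\sqrt W=\tfrac12\,\mathbb E(\sqrt W-1)^2\le C\sum_{i<j}h_ih_j.$$

First let $T=2$, and condition on the first permutation. Put $g=\sqrt{\rho(u_1^\pi)}-1$ and $g'=\sqrt{\rho(u_2^\pi)}-1$, so that $\langle g^2\rangle=2h_1$ and $\langle g'^2\rangle=2h_2$. Then $W-1=\langle(2g+g^2)(2g'+g'^2)\rangle=s+t$, where

$$t=\langle g^2g'^2\rangle,\qquad s=4\langle gg'\rangle+2\langle g^2g'\rangle+2\langle gg'^2\rangle.$$

We have $\mathbb Et=4h_1h_2$, and Cauchy–Schwarz gives $|s|\le8\sqrt{h_1h_2}+4\sqrt{2t}$. The claim follows from

$$(\sqrt W-1)^2\le\min\{(W-1)^2,|W-1|\}\le4s^2+2t.$$

For general $T$, let $S_j$ and $W_j$ be formed from the first $j$ vectors. Condition on the first $j-1$ permutations, and apply the case $T=2$ to $S_{j-1}$ and $u_j$. With (4), this gives

$$\mathbb E\sqrt{W_{j-1}}-\mathbb E\sqrt{W_j}\le Ch_j\,\mathbb E\big[\sqrt{W_{j-1}}\,h(S_{j-1})\big]\le Ch_j\sum_{i<j}h_i.$$

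Sum over $j$. □

**Lemma A.2. The sum $S$ reveals whether $V$ is large.** There are constants $C_0\ge1\ge c_0>0$ such that $\mathbb Eh(S)\le C_0V$ always, and $\mathbb Eh(S)\ge c_0$ whenever $V\ge1$.

By (4) and Lemma A.1,

$$\mathbb Eh(S)\le2\,\mathbb E[\sqrt W\,h(S)]+\mathbb P(\sqrt W<1/2)\le2V+CV^2.$$

Since $h\le1$, this proves the first claim.

Now let $V\ge1$. We first find a partial sum $S'$ of the $u_j^\pi$ with $\mathbb Eh(S')$ bounded below. With $C$ from Lemma A.1, fix $\kappa\in(0,1/2]$ such that $1-Cv^2-e^{-v}\ge v/2$ on $[0,2\kappa]$. If some $h_j\ge\kappa$, take $S'=u_j^\pi$. Otherwise take a set of indices whose $h_j$ sum to a value in $[\kappa,2\kappa]$. For this set, (4) and Lemma A.1 give $\mathbb E[\sqrt{W'}\,h(S')]\ge\kappa/2$, so Cauchy–Schwarz gives $\mathbb E[h(S')^2]\ge\kappa^2/4$. In either case,

$$\mathbb Eh(S')\ge\kappa^2/4.\tag{5}$$

It remains to rule out cancellation by the independent remainder $S''=S-S'$. Suppose that $\mathbb Eh(S)\to0$ along a sequence of instances with $V\ge1$, where $M$ and $T$ may vary. Limits of random variables below are in probability. Let $I,J$ be independent uniform coordinates. Then $\rho(S)_I$ and $\rho(S)_J$ tend to 1, so $S_I-S_J\to0$.

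Given $I$ and $J$, the difference $S'_I-S'_J$ is symmetric and independent of $S''$. Therefore

$$\mathbb P(|S''_I-S''_J|>t)\le2\,\mathbb P(|S_I-S_J|>t)\to0\qquad\text{for every }t>0.$$

Define $w_i=\min\{1,e^{S''_i-S''_J}\}$. The vector $w$ is independent of $S'$, and each coordinate of $\rho(S')$ has mean 1. So $\mathbb E\langle\rho(S')w\rangle=\mathbb Ew_I\to1$. Since $\langle\rho(S')w\rangle\le1$, it tends to 1 in probability. Finally,

$$\rho(S')_J=\rho(S)_J\,\big\langle\rho(S')\,e^{S''-S''_J}\big\rangle\ge\rho(S)_J\,\langle\rho(S')w\rangle\to1.$$

Thus $\mathbb Eh(S')=1-\mathbb E\sqrt{\rho(S')_J}\to0$, contradicting (5). □

**Lemma A.3. A short linear sketch estimates $\tilde L$.** Let $m,\epsilon,K,M$ be as in Theorem 3.2 and its proof. There are $N\le CmK^4/\epsilon^3$ and $\Psi:\mathbb R^N\to[0,2m]$ such that $\Psi$ depends only on the signs of at most $\exp(CK^3/\epsilon^2)$ affine functions. For each $T$ there is a random linear map $\mathsf P:(\mathbb R^M)^T\to\mathbb R^N$ such that (1) holds for all $u_1,\dots,u_T$.

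*The sketch.* Put $\theta=c_0/(8C_0K)$, $K'=8/\theta$ and $R=\lceil C_1K^2/\epsilon^2\rceil$, where $C_1$ is a large constant. Record the number $s=\sum_j(u_j)_1$. One *trial* makes the following independent choices:

- It permutes each $u_j$ at random.
- It assigns each $j$ to a uniform bucket in $\{1,\dots,R\}$, and records the sum $S^b$ of the $u_j^\pi$ in each bucket $b$.
- It keeps each $j$ with probability $\theta$, and records the sum $S^0$ of the kept $u_j^\pi$.

Run an odd number $k$ of independent trials, with $k$ a large constant multiple of $K$ up to rounding. This defines $\mathsf P$, with $N=1+k(R+1)M\le CmK^4/\epsilon^3$.

*The estimate.* In each trial put $\zeta=s-\sum_{b\ge1}A(S^b)$. Then $e^\zeta=\tilde L/W^*$, where $W^*$ is the product over the buckets of their quantities $W$. Given the assignment to buckets, these factors are independent and have mean 1. Two indices share a bucket with probability $1/R$, so Lemma A.1 gives

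$$\tfrac12\,\mathbb E(\sqrt{W^*}-1)^2=1-\mathbb E\sqrt{W^*}\le CV^2/R.$$

If $V\le K'$ and $C_1$ is large enough, it follows that $|\zeta-\log\tilde L|\le\epsilon$ with probability at least $3/4$.

*The test.* If $V\le K$, Lemma A.2 gives $\mathbb Eh(S^0)\le C_0\theta K=c_0/8$. If $V>K'$, the sum of the kept $h_j$ has mean at least 8 and variance at most its mean. By Chebyshev's inequality it is at least 1 with probability at least $1/2$, so $\mathbb Eh(S^0)\ge c_0/2$.

Let $\chi$ equal 1 on $[0,c_0/4]$, equal 0 on $[c_0/3,1]$, and be linear in between. Taking the median and mean over the trials, define

$$\Psi_0=\operatorname{median}\big(\min(e^\zeta,2m)\big)\cdot\chi\big(\operatorname{mean}h(S^0)\big).$$

By Hoeffding's inequality, the following hold outside an event of probability at most $e^{-K}=\epsilon/(2m)$:

- If $V\le K'$, the median of $\zeta$ is within $\epsilon$ of $\log\tilde L$.
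- If $V\le K$, the second factor is 1.
- If $V>K'$, the second factor is 0.

Since $0\le\Psi_0\le2m$, inequality (1) holds for $\Psi_0$ with additive errors $\epsilon$ in place of $2\epsilon$.

*Discretization.* Let $1/\eta=\lceil C_2mRM^2/\epsilon\rceil$ for a large constant $C_2$. In every trial, compare the linear forms

$$S^b_i-S^b_{i'}\quad(0\le b\le R,\ \ i,i'\le M),\qquad s-\sum_{b=1}^RS^b_{i_b}\quad(i_1,\dots,i_R\le M)$$

with every multiple of $\eta$ in $[-1/\eta,1/\eta]$. Since $\log M$ and $\log(1/\eta)$ are at most $CK$, this uses at most $e^{CRK}\le\exp(CK^3/\epsilon^2)$ affine functions.

Consider a cell of $\mathbb R^N$ on which all their signs are constant. The maximizing coordinates of each $S^b$ are constant on it. Put $v^b=e^{S^b-\max S^b}$. Each coordinate of $v^b$ and of $\sqrt{v^b}$ varies by at most $\eta$ on the cell, and $1/M\le\langle v^b\rangle\le1$. Hence $h(S^0)=1-\langle\sqrt{v^0}\rangle/\sqrt{\langle v^0\rangle}$ varies by at most $2M^2\eta$. Next write

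$$\zeta=\Big(s-\sum_{b\ge1}\max S^b\Big)+\sum_{b\ge1}\log\frac1{\langle v^b\rangle}.$$

The second term lies in $[0,R\log M]$ and varies by at most $RM\eta$. There are three cases for the first term:

- It varies by at most $\eta$ on the cell.
- It exceeds $1/\eta$ throughout the cell, and then $\min(e^\zeta,2m)=2m$.
- It is below $-1/\eta$ throughout the cell, and then $e^\zeta\le\eta$.

In each case $\min(e^\zeta,2m)$ varies by at most $2m(RM+1)\eta$. For large $C_2$, therefore, $\Psi_0$ varies by at most $\epsilon$ on every cell. Define $\Psi$ on each cell to be the value of $\Psi_0$ at one chosen point of that cell. Then $|\Psi-\Psi_0|\le\epsilon$, which gives (1). □
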